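# The Simultaneous Optimization Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg, Papanicolaou and Shkolnik corrected the leading sample eigenvector so that the optimization bias of the minimum variance portfolio vanishes as the number of securities $p$ grows with the sample size fixed. We determine how many optimizers a single corrected factor model can serve. For any prescribed family of $N$ measurable portfolio rules with $\log N=o(p)$, we construct one estimate of the factor exposures whose bias tends to zero almost surely, uniformly over the family. We assume exposures of bounded mean square, and specific returns that are i.i.d. across securities, square integrable and unpredictable in mean over time. The threshold $\log N=o(p)$ cannot be raised, even for linear constraints in a Gaussian one-factor model. For i.i.d. Gaussian specific returns and fewer factors than observations, a randomized estimator attains the optimal worst-case order $\sqrt{(\log N)/p}$ up to logarithmic factors.

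## 1. Introduction

A risk model is estimated once and then used by many optimizers. They differ in their return forecasts, position limits, trading costs and permitted securities. Each one seeks out the estimation errors that make its own portfolio look safe. When the history is short, these errors do not diversify away, however many securities there are.

Goldberg, Papanicolaou & Shkolnik (2022), henceforth GPS, solved this problem for minimum variance in a one-factor market. They measured the damage by the *optimization bias*. Their main theorem shows that a data-driven shrinkage of the leading sample eigenvector sends this bias to zero almost surely, with as few as two observations.

The shrinkage is tuned to one constraint. It leaves a bias when the constraint changes (Remark 3.3), and its extensions are tuned to finitely many linear constraints. We ask whether one estimate can be unbiased for a large family of optimizers, with no knowledge of how they work. The difficulty is circular: an adjustment made for one optimizer changes the portfolios chosen by all of them.

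### 1.1. Our contributions

We call any measurable map from estimated factor exposures to portfolios a *rule*. This covers long-only and cardinality constraints, transaction costs and heuristics. The numbers of observations and factors are fixed throughout.

Our first result extends the GPS conclusion from one rule to any $N=e^{o(p)}$ rules at once, with any number of factors (Theorem 4.1). It requires specific returns that are i.i.d. across securities, square integrable and unpredictable in mean. Their variances may change from date to date. The corrected estimate is asymptotically at least as accurate as the initial estimate it is built from.

The second result is a converse (Theorem 3.1 and Corollary 3.2). In a Gaussian one-factor model, for large $N\le e^{p/8}$, there are $N$ linearly constrained problems on which every estimator has a bias of order at least $\sqrt{(\log N)/p}$. Thus $\log N=o(p)$ is the exact threshold. In the same model, the bias can be removed uniformly over a given set of linear constraints, finite or not, exactly when its Gaussian width is $o(\sqrt p)$ (Remark 5.3).

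The third result is the rate (Theorem 4.2). For i.i.d. Gaussian specific returns of unknown variance, and fewer factors than observations, we match the lower bound up to logarithmic factors. If $\log^2p\le\log N\le p/8$, the gap is a factor of order $\log^{3/2}(p/\log N)$. Arbitrary discontinuous optimizers are therefore barely harder to correct than linear ones.

These results have limits. The family must be prescribed before the correction is made, although it may depend on a pilot sample. Our independence conditions are stronger than those of GPS, who need only pairwise independence across securities and no correlation across dates. The estimator of Theorem 4.2 uses an exhaustive search and is not meant to be practical. We do not know whether its logarithmic factors are necessary.

### 1.2. Related literature

Shkolnik (2022) and Goldberg & Kercheval (2023) identify the GPS correction as James–Stein shrinkage. Gurdogan & Kercheval (2022) allow more general shrinkage targets. Goldberg, Gurdogan & Kercheval (2025) shrink toward the span of finitely many constraint vectors, and Seong, Hong & Jung (2026) treat target subspaces when the sample size is proportional to $p$. Shrinkage toward a span has no effect once the constraints span $\mathbb R^p$, which can happen at $N=p$.

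The closest work is Gurdogan & Shkolnik (2024), who remove the bias of one quadratic program in a multi-factor model. They list inequality constraints and convergence rates among the questions they leave open. They also report central limit theorems for the GPS estimator due to Lee and Shkolnik. In a related setting, Gupta, Huang & Rusmevichientong (2021) correct the in-sample value of a given policy. Our aim is to correct the common input from which all the policies are computed.

The iteration behind Theorem 4.1 is borrowed from learning theory. It is the audit-and-update argument of Trevisan, Tulsiani & Vadhan (2009) and Hébert-Johnson, Kim, Reingold & Rothblum (2018). Dwork, Kim, Reingold, Rothblum & Yona (2021) apply it to tests that inspect a whole predictor, and Zhao, Kim, Sahoo, Ma & Ermon (2021) calibrate predictions to downstream decisions. Corollary 5.1 follows the omniprediction argument of Gopalan, Hu, Kim, Reingold & Wieder (2023).

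That iteration gives a fourth-root rate; see Dwork, Lee, Lin & Tankala (2023). Noarov & Roth (2026) obtain nearly optimal rates for tests that see one context and the prediction made there. An optimizer is not such a test, since each weight depends on all the estimated exposures.

The staged search behind Theorem 4.2 handles this dependence and is, to our knowledge, new. It uses complexity penalties as in Barron & Cover (1991), and the splitting of Gaussian data by added noise (Rasines & Young 2023; Neufeld, Dharamshi, Gao & Witten 2024). Its increasing penalties resemble the recursive regularization of Allen-Zhu (2018) for convex problems.

## 2. Problem formulation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, which for matrices are those of Frobenius. The orthogonal projection of a vector $z$ on the column space of a matrix $V$ is $z_V$.

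We observe the returns to $p$ securities on $n$ dates,
$$
\mathbf Y=\mathbf B\mathbf X^\top+\mathbf Z. \tag{1}
$$
Here $\mathbf B$ is a $p\times q$ matrix of exposures, $\mathbf X$ is an $n\times q$ matrix of factor returns, and $\mathbf Z$ holds the specific returns. None of the three is observed. When $q=1$ we write $\mathbf B=\beta$, $\mathbf X=X$ and $b=\beta/|\beta|$.

### 2.1. The optimization bias

The data involve $\mathbf B$ only through $\mathbf B\mathbf X^\top$, so we express exposures in units of realized factor returns. For an $n\times m$ matrix $\mathbf U$ with orthonormal columns, our target is
$$
\Theta=\mathbf B\mathbf X^\top\mathbf U/\sqrt p. \tag{2}
$$
If $q=m=1$, this is a multiple of $\beta$. If $\mathbf U$ selects $m$ dates, then $\sqrt p\,\Theta^\top w$ lists the systematic returns of a portfolio $w$ on those dates. In that case $(p/m)\Theta\Theta^\top$ is the systematic covariance matrix at the realized factor covariance. The population factor covariance cannot be recovered from finitely many dates.

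An estimate $V$ of $\Theta$ yields a covariance estimate such as $(p/m)VV^\top+\hat\delta^2\mathbf I$, which an optimizer turns into a portfolio $w$. We define the bias of $V$ at $w$ by
$$
\mathscr E(V,w)=\frac{|(\Theta-V)^\top w|}{|w|},\qquad \mathscr E(V,0)=0. \tag{3}
$$
If $|w|\le C/\sqrt p$, the estimated systematic returns $\sqrt p\,V^\top w$ are in error by at most $C\mathscr E(V,w)$.

Definition (3) extends that of GPS. Let $q=m=1$ and $h=V/|V|$, and let $z$ be a unit vector. Take the covariance estimate to be a positive combination of $VV^\top$ and $\mathbf I$. The minimizer of estimated variance subject to $\langle z,w\rangle=1$ is then proportional to
$$
w_z=z-\varphi\langle h,z\rangle h. \tag{4}
$$
The number $\varphi\in[0,1]$ does not depend on $z$, and it tends to one as the ratio of the leading eigenvalue to the others diverges. For $\varphi=1$,
$$
\mathscr E(V,w_z)=|\Theta|\,|w_z|\,|\mathscr E^{\rm GPS}(h)|,\qquad
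\mathscr E^{\rm GPS}(h)=\frac{\langle b,z\rangle-\langle b,h\rangle\langle h,z\rangle}{1-\langle h,z\rangle^2}. \tag{5}
$$
Theorem 4.1 of GPS provides an $h$ with $\mathscr E^{\rm GPS}(h)\to0$ for $z=(1,\dots,1)^\top/\sqrt p$.

A *rule* is a measurable map $f:\mathbb R^{p\times m}\to\mathbb R^p$. It may also depend, jointly measurably, on the *pilot data* specified in Section 4. For example, it may use them to estimate specific variances, or it may ignore $V$ and return a portfolio built from them by a competing method. The *simultaneous optimization bias* of a family $\mathcal F$ of $N=N_p$ rules is
$$
\mathscr E_{\mathcal F}(V)=\max_{f\in\mathcal F}\mathscr E\big(V,f(V)\big). \tag{6}
$$
The same $V$ selects each portfolio and forecasts its exposure. We measure the size of the family by
$$
\kappa=\kappa_p=\frac{\log N+\log^2p}{p},
$$
which tends to zero exactly when $\log N=o(p)$.

### 2.2. Model and assumptions

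We fix $n$, $q$ and $\mathbf X$ and let $p\uparrow\infty$. Random factor returns independent of $\mathbf Z$ are covered by conditioning.

**Assumption 2.1.** *The exposures are deterministic and $\sup_p|\mathbf B|^2/p<\infty$.*

We work under one of two conditions on the specific returns.

**Assumption 2.2.** *The rows of $\mathbf Z$ are the first $p$ terms of an i.i.d. sequence in $\mathbb R^n$ with mean zero and finite second moment. For a given $1\le m<n$, the last $m$ entries of a row have conditional mean zero given the first $n-m$.*

This holds when each security's specific returns are martingale differences. It allows volatility clustering and a different unknown variance on each date, whereas GPS require equal variances.

**Assumption 2.3.** *The entries of $\mathbf Z$ are i.i.d. $\mathcal N(0,\delta^2)$ for an unknown $\delta>0$, and $q<n$.*

## 3. Residual bias

We first identify the bias that no correction can remove. The Gaussian width of a nonempty set $T\subset\mathbb R^p$ of unit vectors is $\omega(T)=\mathrm E\sup_{z\in T}\langle z,g\rangle$, where $g$ is standard normal.

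**Theorem 3.1.** *Let $q=m=1$ and suppose Assumption 2.3 holds. Draw $\beta_1,\beta_2,\dots$ i.i.d. from $\mathcal N(1,1)$, independently of $\mathbf Z$. Let $V$, $\mathbf U$ and $\varphi\in[0,1]$ be any measurable functions of $\mathbf Y$ and an independent randomization. They may depend on $X$, $\delta$ and $T$. Define $w_z$ by (4), with $h=0$ if $V=0$. With probability at least $1-3e^{-\omega^2(T)/18}$,*
$$
\sup_{z\in T}\mathscr E(V,w_z)\ \ge\ \sup_{z\in T}|\langle\Theta-V,w_z\rangle|\ \ge\ \frac{\delta\,|X^\top\mathbf U|}{3\sqrt{\delta^2+|X|^2}}\;\frac{\omega(T)}{\sqrt p}. \tag{7}
$$

The proof is in Appendix A. The standard facts (F1)–(F4) used below are stated in Appendix B.

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold.*

*(a) There is an absolute constant $c_0>0$ such that, for each integer $2\le N\le e^{p/8}$, some set $T$ of $N$ unit vectors has $\omega(T)\ge c_0\sqrt{\log N}$.*

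*(b) Suppose $\limsup_p\omega(T_p)/\sqrt p>0$. Almost surely on the event $\liminf_p|X^\top\mathbf U|>0$, neither supremum in (7) tends to zero.*

*Sets as in (b) with at most $N_p$ elements exist whenever $\log N_p\ne o(p)$.*

PROOF. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains a fraction at most $e^{-p/8}$ of the cube $\{\pm p^{-1/2}\}^p$. A maximal packing therefore has at least $e^{p/8}$ points at mutual Euclidean distances at least one, and (F2) gives (a). Part (b) follows from (7) and the Borel–Cantelli lemma along a subsequence. For the last claim, apply (a) with $\min(N_p,\lfloor e^{p/8}\rfloor)$ points. ∎

The condition on $X^\top\mathbf U$ only excludes a vanishing target. Almost every draw of $\beta$ has mean and dispersion tending to one, so it satisfies Assumption 2.1 and the assumptions of GPS. By Fubini's theorem, each estimator fails for some deterministic sequence of this kind.

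**Remark 3.3.** *The GPS estimator already fails for two constraints.* Suppose their assumptions and Assumption 2.3 hold. Their estimator is $h_\tau\propto h+\tau z$, where $h$ is the leading sample eigenvector and $z=(1,\dots,1)^\top/\sqrt p$. They show that $\langle h,b\rangle\to\psi\in(0,1)$, $\langle b,z\rangle\to\mu>0$, $\langle h,z\rangle\to\psi\mu$ and $\tau\to\tau_\infty>0$.

Take deterministic unit vectors $z'\perp z$ with $\langle b,z'\rangle\to\mu'\ne0$. We have $h=\mathbf Y\chi/|\mathbf Y\chi|$ for a unit vector $\chi$, with $|\mathbf Y\chi|$ of order $\sqrt p$. Lemma A.1 then gives $\langle h,z'\rangle\to\psi\mu'$. Hence, almost surely,
$$
\langle b,z'\rangle-\langle b,h_\tau\rangle\langle h_\tau,z'\rangle\ \to\ \mu'\,\frac{1-\psi^2+\tau_\infty\psi\mu+\tau_\infty^2}{1+2\tau_\infty\psi\mu+\tau_\infty^2}\ne0 .
$$

## 4. Bias correction

Both of our corrections move an initial estimate $V_0$ along the portfolios that the rules select. Let $\mathbf i_1,\dots,\mathbf i_m$ be the standard basis of $\mathbb R^m$. Enumerate as $t_1,\dots,t_M$, with $M=2mN$, the maps
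$$
V\mapsto\pm\frac{f(V)}{|f(V)|}\,\mathbf i_l^\top,\qquad f\in\mathcal F,\quad 1\le l\le m,
$$
where $0/0=0$. Then $|t_j(V)|\le1$ and
$$
\mathscr E_{\mathcal F}(V)\le\sqrt m\,\max_j\langle t_j(V),\Theta-V\rangle. \tag{8}
$$

### 4.1. Almost sure correction

Let the pilot data $\mathbf Y_0$ be the first $n-m$ columns of $\mathbf Y$. Let $\mathbf U$ select the last $m$ dates, and put $y=\mathbf Y\mathbf U/\sqrt p$ and $\eta=\kappa^{1/4}$. Start at $V=V_0$. As long as some $j$ has $\langle t_j(V),y-V\rangle>\eta$, take the first such $j$ and update
$$
V\leftarrow V+\eta\,t_j(V). \tag{9}
$$
Let $\hat V$ be the final value.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\log N=o(p)$. Let $V_0$ be a function of the pilot data with $\sup_p|V_0|<\infty$ almost surely. Then, almost surely, the iteration stops after $O(\kappa^{-1/2})$ updates,*
$$
\lim_{p\uparrow\infty}\mathscr E_{\mathcal F}(\hat V)=0
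\qquad\text{and}\qquad
\limsup_{p\uparrow\infty}\big(|\Theta-\hat V|^2-|\Theta-V_0|^2\big)\le0 .
$$
*The estimate is computed from $\mathbf Y$ and evaluations of the rules alone.*

The proof is in Appendix A. The number of factors need not be known, and one may take $V_0=0$. For one factor, two observations suffice, as they do for GPS.

### 4.2. The rate of correction

The analysis of (9) pays for every path the iteration could have taken. We avoid this cost by working in stages, each of which leaves a geometrically smaller task to the next. Under Assumption 2.3 the stages can be supplied with nearly independent data, and no date is withheld.

*Splitting.* Suppose $\kappa<1$. Let $S=\lceil\log(1/\kappa)\rceil$ and choose $\varepsilon\in(0,1/2]$. Let $\hat\delta$ be the $n$th singular value of $\mathbf Y/\sqrt p$, rounded down to the grid $\{e^{j/\sqrt p}:j\in\mathbb Z\}$. Set $\pi_0=1-\varepsilon$ and $\pi_1=\dots=\pi_S=\varepsilon/S$. Independently of the data, draw independent $p\times n$ matrices $\mathbf G_s$ with i.i.d. $\mathcal N(0,1/\pi_s)$ entries, and define
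$$
\mathbf Y_s=\mathbf Y+\hat\delta\,\mathbf W_s,\qquad \mathbf W_s=\mathbf G_s-\sum_{r=0}^S\pi_r\mathbf G_r,\qquad 0\le s\le S. \tag{10}
$$
The pilot data are $(\mathbf Y_0,\hat\delta)$. For a fixed $m\le n$, both $V_0$ and $\mathbf U$ may be any measurable functions of them. The choice $\mathbf U=\mathbf I$ requires no knowledge of $q$. Put
$$
y_s=\mathbf Y_s\mathbf U/\sqrt p,\qquad \eta=600\,\hat\delta\sqrt{nS^3\kappa/\varepsilon},\qquad \lambda_s=\eta^2e^{(s-1)/S}.
$$

*The tree of corrections.* We build a rooted tree whose edges have positive integer lengths and whose nodes $x$ carry labels $V_x\in\mathbb R^{p\times m}$. Write $a\preceq x$ if $x$ equals or descends from $a$, and $d(a,x)$ for the length of the path between them. The root $x_0$ has label $V_0$. Each node $x$ has the following children.

1. For each $j\le M$, a child at distance one with label $V_x+\eta\,t_j(V_x)$.
2. For each proper ancestor $a\prec x$, a *midpoint child* at distance $d(a,x)$ with label $(V_a+V_x)/2$.

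The midpoint children substitute for the convexity that the rules lack.

*The search.* For $s=1,\dots,S$, choose
$$
x_s\in\operatorname*{arg\,min}_{u\succeq x_{s-1}}\ \big\{|y_s-V_u|^2+\lambda_s\,d(x_{s-1},u)\big\}, \tag{11}
$$
breaking ties by a fixed enumeration. Only finitely many descendants lie within a given distance, so the minimum exists. Set $\hat V=V_{x_S}$.

**Theorem 4.2.** *Suppose Assumption 2.3 holds and $\kappa<1$. There are an absolute constant $C$ and a number $p_0$ depending only on $n$ such that, for $p\ge p_0$ and all $\mathbf B$, $\mathbf X$ and $\delta$, with probability at least $1-3p^{-2}$,*
$$
\mathscr E_{\mathcal F}(\hat V)\le Cn\Big(\delta+\frac{|\Theta-V_0|^2}{\delta}\Big)\sqrt{\frac{\kappa\,\lceil\log(1/\kappa)\rceil^3}{\varepsilon}}
\qquad\text{and}\qquad
|\Theta-\hat V|\le|\Theta-V_0| . \tag{12}
$$

The proof is in Appendix A.

**Remark 4.3.** Fix $\varepsilon$, and suppose Assumption 2.1 holds and $V_0$ is bounded. For $\log^2p\le\log N\le p/8$, the bound (12) has order
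$$
\sqrt{\frac{\log N}{p}}\ \log^{3/2}\Big(\frac{p}{\log N}\Big).
$$
Theorem 3.1 and Corollary 3.2(a) show that the first factor is necessary. For smaller families, (12) has order $p^{-1/2}\log^{5/2}p$.

**Remark 4.4.** Under the same boundedness conditions, if $\kappa\to0$ we may take $\varepsilon=\sqrt\kappa$. The bias still vanishes almost surely, and now $|\mathbf Y_0-\mathbf Y|=o(\sqrt p)$. So $V_0$ can be a James–Stein estimate computed from a negligibly perturbed copy of the whole sample. By (12), its accuracy is retained.

## 5. Optimized portfolios

A small bias does not by itself make a portfolio good. For instance, an estimate with identical betas leads minimum variance to equal weights, which hedge nothing. The remedy is to include competing portfolios in $\mathcal F$.

Consider the problem of minimizing
$$
J(w;V)=\sqrt{(p/\ell)\,|V^\top w|^2+r^2(w)}+c(w)
$$
over a set $K\subset\{w:|w|\le C_1/\sqrt p\}$. Here $\ell\ge1$ is the number of dates represented in $\Theta$, $r$ is specific risk, and $c$ collects costs and expected returns. The set $K$ and the real functions $r$ and $c$ are arbitrary and may depend on the pilot data. Fully invested long-only portfolios with weights at most $C_1^2/p$ form one such set.

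**Corollary 5.1.** *Suppose $f\in\mathcal F$ returns a minimizer of $J(\cdot\,;V)$ over $K$, and let $\hat w=f(\hat V)$. For every $f'\in\mathcal F$ with $w'=f'(\hat V)\in K$,*
$$
|J(\hat w;\hat V)-J(\hat w;\Theta)|\le C_1\mathscr E_{\mathcal F}(\hat V),\qquad
J(\hat w;\Theta)\le J(w';\Theta)+2C_1\mathscr E_{\mathcal F}(\hat V).
$$

PROOF. The triangle inequality gives $|J(w;V)-J(w;\Theta)|\le\sqrt p\,|w|\,\mathscr E(V,w)$. Apply this at $\hat w$ and $w'$, and use $J(\hat w;\hat V)\le J(w';\hat V)$. ∎

Under Theorem 4.1, one matrix thus forecasts the values of $e^{o(p)}$ such problems, with a common $C_1$, correctly in the limit. On each problem it also does as well in the limit as any listed feasible competitor built for that problem from the pilot data.

We now return to linear constraints, where infinite families are allowed.

**Corollary 5.2.** *Let $T_p$ be deterministic sets of unit vectors with $\omega(T_p)=o(\sqrt p)$. Suppose Assumption 2.1 holds, $q$ is known, and the eigenvalues of $\mathbf B^\top\mathbf B/p$ are bounded away from zero for large $p$. Suppose also that either*

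*(a) Assumption 2.2 holds with $m=q$, and the first $n-q$ rows and the last $q$ rows of $\mathbf X$ both have rank $q$; or*

*(b) Assumption 2.3 holds and $\mathbf X$ has rank $q$.*

*Then there is a $p\times q$ estimator $\hat V$, randomized in case (b), that almost surely has rank $q$ for large $p$ and satisfies*
$$
\lim_{p\uparrow\infty}\ \sup_{z\in T_p}\frac{|\mathbf B^\top(z-z_{\hat V})|}{\sqrt p}=0. \tag{13}
$$
*If also $\liminf_p\inf_{z\in T_p}|z-z_{\mathbf B}|>0$, then $\liminf_p\inf_{z\in T_p}|z-z_{\hat V}|>0$ almost surely.*

The proof is in Appendix A. For $q=1$, (13) controls the numerator of $\mathscr E^{\rm GPS}$ and the last statement controls its denominator. A single constraint recovers the conclusion of GPS, and for $q>1$ that of Gurdogan & Shkolnik (2024), under our assumptions. The corollary also covers any $e^{o(p)}$ constraint vectors, since $N$ unit vectors have width at most $\sqrt{2\log N}$.

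**Remark 5.3.** Let $q=1$ and $X\ne0$, and suppose Assumption 2.3 holds. Consider the requirement that a possibly randomized unit vector estimator $h$ satisfy
$$
\sup_{z\in T_p}|\langle b,z\rangle-\langle b,h\rangle\langle h,z\rangle|\to0\quad\text{almost surely}
$$
for every $\beta$ with $|\beta|^2/p$ bounded away from zero and infinity. *Such an estimator exists if and only if $\omega(T_p)=o(\sqrt p)$.* Sufficiency is Corollary 5.2(b). Necessity is Corollary 3.2(b) with $V=h$, $\varphi=1$ and $\mathbf U=X/|X|$.

## A. Proofs

### A.1. Proof of Theorem 3.1

The first inequality in (7) holds because $|w_z|\le1$. For the second, condition on $\mathbf Y$ and the randomization. This fixes $V$, $\mathbf U$, $h$ and every $w_z$.

The conditional law of $\beta$ is normal with covariance $\delta^2(\delta^2+|X|^2)^{-1}\mathbf I$. Hence $\Theta-V$ has the conditional law of $v+\sigma g$, where $v$ is fixed, $g$ is standard normal and
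$$
\sigma=\frac{\delta\,|X^\top\mathbf U|}{\sqrt{p(\delta^2+|X|^2)}} .
$$
Write $\omega=\omega(T)$. We may assume $\sigma\omega>0$. The set $\{x:\sup_z|\langle x,w_z\rangle|<\sigma\omega/3\}$ is convex and symmetric. By (F3), the conditional probability that (7) fails is at most $\mathrm P(\sup_z|\langle g,w_z\rangle|<\omega/3)$. By (4),
$$
\sup_z|\langle g,w_z\rangle|\ge\sup_z\langle g,z\rangle-|\langle g,h\rangle| .
$$
By (F1), the first term is below $2\omega/3$ with probability at most $e^{-\omega^2/18}$. The second exceeds $\omega/3$ with probability at most $2e^{-\omega^2/18}$. ∎

### A.2. Proof of Theorem 4.1

We need a strong law that is uniform over subexponentially many directions.

**Lemma A.1.** *Let $(W^i,\zeta^i)_{i\ge1}$ be i.i.d. pairs with $\zeta^i\in\mathbb R^m$, $\mathrm E|\zeta^i|^2<\infty$ and $\mathrm E(\zeta^i\mid W^i)=0$. Let $\xi$ be the $p\times m$ matrix with rows $\zeta^i/\sqrt p$. For each $p$, let $A_1,\dots,A_{J_p}$ be $p\times m$ matrices of norm at most one that are measurable functions of $W^1,\dots,W^p$. If $\log J_p=o(p)$, then $\max_j|\langle A_j,\xi\rangle|\to0$ almost surely.*

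PROOF. Fix $c>0$. Split each $\zeta=\zeta^i$ as $\zeta'+\zeta''$, where
$$
\zeta'=\zeta\mathbf 1_{\{|\zeta|\le c\}}-\mathrm E(\zeta\mathbf 1_{\{|\zeta|\le c\}}\mid W),\qquad
\zeta''=\zeta\mathbf 1_{\{|\zeta|>c\}}-\mathrm E(\zeta\mathbf 1_{\{|\zeta|>c\}}\mid W).
$$
Write $\xi=\xi'+\xi''$ accordingly. Given the $W^i$, the rows of $\xi'$ are independent, centered and of norm at most $2c/\sqrt p$. Hoeffding's inequality gives, for every $s>0$,
$$
\mathrm P\big(\max_j|\langle A_j,\xi'\rangle|>s\big)\le2J_p\,e^{-s^2p/(8c^2)} .
$$
This is summable, so $\max_j|\langle A_j,\xi'\rangle|\to0$ almost surely.

The strong law gives $|\xi''|^2\to\mathrm E|\zeta''|^2\le\mathrm E(|\zeta|^2\mathbf 1_{\{|\zeta|>c\}})$. Since $|\langle A_j,\xi''\rangle|\le|\xi''|$, the claim follows on letting $c\uparrow\infty$ through the integers. ∎

We now prove the theorem. Write $y=\Theta+\xi$ with $\xi=\mathbf Z\mathbf U/\sqrt p$. Lemma A.1 applies with $W^i$ equal to the first $n-m$ entries of row $i$ of $\mathbf Z$. By Assumption 2.1 and the strong law, $\sup_p|y-V_0|<\infty$ almost surely. It suffices to argue on the event that this supremum is at most a fixed integer $R$.

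Each update (9) lowers $|y-V|^2$ by
$$
2\eta\langle t_j(V),y-V\rangle-\eta^2|t_j(V)|^2>\eta^2 .
$$
So there are at most $K_p=\lfloor R^2\kappa^{-1/2}\rfloor$ updates, and $|y-\hat V|\le|y-V_0|$.

Consider every matrix $V$ reached from $V_0$ by at most $K_p$ steps of the form (9), with arbitrary indices. For each, list $t_1(V),\dots,t_M(V)$ and $(V-V_0)/|V-V_0|$. This list is a function of the pilot data. It has at most $(M+1)^{K_p+1}$ entries, and
$$
(K_p+1)\log(M+1)=O(p\sqrt\kappa)=o(p).
$$
By Lemma A.1, the largest absolute inner product $\Delta_p$ of $\xi$ with an entry of the list tends to zero almost surely.

The stopping condition and (8) give $\mathscr E_{\mathcal F}(\hat V)\le\sqrt m\,(\eta+\Delta_p)\to0$. Expanding $|y-\hat V|^2\le|y-V_0|^2$ gives
$$
|\Theta-\hat V|^2-|\Theta-V_0|^2\le2\langle\xi,\hat V-V_0\rangle\le4R\Delta_p\to0 .\qquad∎
$$

### A.3. Proof of Theorem 4.2

We first bound the noise along the tree and show that one stage is a contraction. We then iterate, and finally account for the estimation of $\delta$. Put $L_0=\log(2M+4)$.

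**Lemma A.2.** *Fix the labelled tree and a node $x$. Let $\xi$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, let $L>0$, and let $k\ge2\sigma^2(L_0+L)$. With probability at least $1-4e^{-L}$,*
$$
|\langle\xi,V_u-V_a\rangle|\le|V_u-V_a|\sqrt{k\,d(x,u)}\qquad\text{whenever }x\preceq a\prec u. \tag{14}
$$

PROOF. The proper ancestors of a node lie at distinct positive integer distances from it. So for every node $a$,
$$
\sum_{u\text{ child of }a}e^{-L_0d(a,u)}\le Me^{-L_0}+\sum_{i\ge1}e^{-iL_0}\le(M+2)e^{-L_0}=\tfrac12 .
$$
Summing over generations gives $\sum_{u\succ a}e^{-L_0d(a,u)}\le1$.

Since $d(x,u)\ge1$, a given pair $(a,u)$ violates (14) with probability at most $2e^{-L}e^{-L_0d(x,a)}e^{-L_0d(a,u)}$. Summing over $u\succ a$ and then over $a\succeq x$ gives at most $4e^{-L}$. ∎

For $a\preceq u$ and $\rho>0$, define the gain and the largest penalized gain by
$$
\gamma(a,u)=|\Theta-V_a|^2-|\Theta-V_u|^2,\qquad
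\Gamma_\rho(a)=\sup_{u\succeq a}\{\gamma(a,u)-\rho\,d(a,u)\}.
$$
Then $0\le\Gamma_\rho(a)\le|\Theta-V_a|^2$, and $\Gamma_\rho(a)$ is nonincreasing in $\rho$. The next lemma is deterministic.

**Lemma A.3.** *Let $0<\alpha\le1/8$, $k>0$ and $\lambda\ge24k/\alpha^2$. Let $y=\Theta+\xi$, where $\xi$ satisfies (14) at the node $x$. If $x'$ minimizes $|y-V_u|^2+\lambda d(x,u)$ over $u\succeq x$, then*
$$
\gamma(x,x')\ge0\qquad\text{and}\qquad\Gamma_{(1+4\alpha)\lambda}(x')\le\tfrac1{12}\,\Gamma_{(1-2\alpha)\lambda}(x).
$$

PROOF. Define the observed gain
$$
\hat\gamma(a,u)=|y-V_a|^2-|y-V_u|^2=\gamma(a,u)+2\langle\xi,V_u-V_a\rangle .
$$
For $a\prec u$, let $u^*$ be the midpoint child of $u$ associated with $a$. By construction and the parallelogram law,
$$
d(a,u^*)=2d(a,u),\qquad\hat\gamma(a,u^*)=\tfrac12\hat\gamma(a,u)+\tfrac14|V_u-V_a|^2. \tag{15}
$$

*Step 1: the selected path is short.* Let $D=d(x,x')$. We claim that
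$$
\gamma(x,x')\ge(1-\alpha)\lambda D. \tag{16}
$$
This is trivial if $D=0$. Otherwise write $\hat\gamma=\hat\gamma(x,x')$ and $r=|V_{x'}-V_x|$. Comparing $x'$ with $x$ gives $\hat\gamma\ge\lambda D$. Comparing $x'$ with its midpoint child associated with $x$ gives, by (15),
$$
\tfrac12\hat\gamma+\tfrac14r^2-2\lambda D\le\hat\gamma-\lambda D .
$$
Hence $r^2\le2\hat\gamma+4\lambda D\le6\hat\gamma$. By (14),
$$
|\hat\gamma-\gamma(x,x')|\le2r\sqrt{kD}\le\sqrt{24k/\lambda}\;\hat\gamma\le\alpha\hat\gamma ,
$$
which proves (16). This gives the first assertion, and also
$$
\alpha\lambda D\le\gamma(x,x')-(1-2\alpha)\lambda D\le\Gamma_{(1-2\alpha)\lambda}(x). \tag{17}
$$

*Step 2: little gain remains below $x'$.* Let $u\succ x'$, $D'=d(x',u)$ and $r'=|V_u-V_{x'}|$. Comparing $x'$ with $u$, and with the midpoint child of $u$ associated with $x'$, gives
$$
\hat\gamma(x',u)\le\lambda D'\qquad\text{and}\qquad\hat\gamma(x',u)\le4\lambda D'-\tfrac12r'^2 .
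$$
Average these with weights $1-\alpha$ and $\alpha$, and apply (14) with $a=x'$:
$$
\begin{aligned}
\gamma(x',u)&\le(1+3\alpha)\lambda D'-\tfrac\alpha2r'^2+2r'\sqrt{k(D+D')}\\
&\le(1+3\alpha)\lambda D'+\frac{2k}{\alpha}(D+D').
\end{aligned}
$$
Since $2k/\alpha\le\alpha\lambda/12$, we obtain
$$
\gamma(x',u)-(1+4\alpha)\lambda D'\le\alpha\lambda D/12 .
$$
This also holds for $u=x'$. Take the supremum over $u$ and use (17). ∎

We now prove the theorem. Throughout, $p$ exceeds a constant depending only on $n$. In particular, $S\le\log p$.

*The variance estimate.* Since $q<n$, some unit vector $v$ has $\mathbf X^\top v=0$. The $n$th singular value of $\mathbf Y$ is therefore at most $|\mathbf Zv|$. It is at least that of $\mathbf O^\top\mathbf Z$, where $\mathbf O$ has $p-q$ orthonormal columns orthogonal to those of $\mathbf B$. Apply (F1) and (F4) with $s=2\sqrt{\log p}$. With probability at least $1-2p^{-2}$, $\hat\delta$ belongs to the deterministic set $\mathcal D$ of grid points $\delta'$ with
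$$
|\log(\delta'/\delta)|\le3\sqrt{(\log p)/p}.
$$
This set has at most $p$ elements, and each satisfies
$$
|1-(\delta'/\delta)^2|\le7\sqrt{(\log p)/p}\le\tfrac12 . \tag{18}
$$

*An ideal experiment.* Fix $\delta'\in\mathcal D$. Use $\delta'$ in place of $\hat\delta$ in $\eta$ and in the pilot data. The procedure, including $\mathbf U$ and the target $\Theta$, is then a fixed measurable function of $(\mathbf Y_0,\dots,\mathbf Y_S)$. We first run it on $\mathbf Y_s=\mathbf Y+\delta\mathbf W_s$.

Corresponding entries of $\mathbf W_r$ and $\mathbf W_s$ have covariance $\mathbf 1_{\{r=s\}}/\pi_s-1$. So the matrices $\mathbf Z+\delta\mathbf W_s$ are independent, with i.i.d. $\mathcal N(0,\delta^2/\pi_s)$ entries. For $s\ge1$, condition on $\mathbf Y_0,\dots,\mathbf Y_{s-1}$. This fixes $\mathbf U$, $\Theta$, the labelled tree and $x_{s-1}$. The matrix $y_s-\Theta$ then has i.i.d. centered normal entries of variance $\sigma^2=\delta^2S/(\varepsilon p)$.

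Take $\alpha=1/(8S)$, $k=\alpha^2\eta^2/24$ and $L=50n\log^2p$. Then $L_0+L\le51np\kappa$. Since $\delta'^2\ge\delta^2/2$,
$$
k=\frac{600^2}{1536}\cdot\frac{n\delta'^2S\kappa}{\varepsilon}\ \ge\ \frac{102\,n\delta^2S\kappa}{\varepsilon}\ \ge\ 2\sigma^2(L_0+L).
$$
By Lemma A.2, (14) holds at every stage, outside an event of probability at most $4Se^{-L}$.

Suppose it does. Lemma A.3 applies at each stage because $\lambda_s\ge\eta^2=24k/\alpha^2$. Its first assertion gives $|\Theta-\hat V|\le|\Theta-V_0|$. To chain the second, note that
$$
(1-2\alpha)e^{1/S}\ge(1-2\alpha)(1+8\alpha)\ge1+4\alpha .
$$
Hence $(1-2\alpha)\lambda_{s+1}\ge(1+4\alpha)\lambda_s$ and $(1+4\alpha)\lambda_S\le e\eta^2\le3\eta^2$. It follows that
$$
\Gamma_{3\eta^2}(x_S)\le12^{-S}|\Theta-V_0|^2\le\kappa^2|\Theta-V_0|^2 .
$$
The child of $x_S$ with label $\hat V+\eta t_j(\hat V)$ lies at distance one, and its gain is at least $2\eta\langle t_j(\hat V),\Theta-\hat V\rangle-\eta^2$. Therefore
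$$
\max_j\langle t_j(\hat V),\Theta-\hat V\rangle\le2\eta+\frac{\kappa^2|\Theta-V_0|^2}{2\eta}.
$$
With (8) and (18), this gives (12). So in the ideal experiment, (12) fails with probability at most $4Se^{-L}$.

*Change of measure.* Keep $\delta'$ fixed, and now run the same procedure on $\mathbf Y_s=\mathbf Y+\delta'\mathbf W_s$. The array $\mathbf W=(\mathbf W_s)_s$ is independent of $\mathbf Y$. It is a nondegenerate centered Gaussian vector in a subspace of dimension $Snp$.

Let $\Lambda$ be the density of the law of $\delta'\mathbf W$ with respect to that of $\delta\mathbf W$, and put $\varrho=(\delta'/\delta)^2$. A Gaussian integral and (18) give
$$
\mathrm E\,\Lambda^2(\delta\mathbf W)=\big(1-(1-\varrho)^2\big)^{-Snp/2}\le e^{Snp(1-\varrho)^2}\le e^{49n\log^2p}.
$$
By the Cauchy–Schwarz inequality, (12) now fails with probability at most
$$
\big(4Se^{-L}e^{49n\log^2p}\big)^{1/2}=2\sqrt S\,e^{-(n/2)\log^2p}\le p^{-3}.
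$$
On the event $\hat\delta=\delta'$, this run coincides with the actual procedure. A union bound over $\mathcal D$ shows that the actual procedure fails with probability at most $2p^{-2}+p\cdot p^{-3}$. ∎

### A.4. Proof of Corollary 5.2

Put $\epsilon_p^2=(\omega(T_p)+1)/\sqrt p\to0$, and let $T_p'$ be a maximal $\epsilon_p$-separated subset of $T_p$. By (F2), the logarithm of its cardinality is $O(\omega(T_p)\sqrt p)=o(p)$. The map $z\mapsto z-z_V$ is 1-Lipschitz, so it suffices to prove the claims on $T_p'$.

Let $\mathcal F$ consist of the rules $V\mapsto z$ and $V\mapsto z-z_V$ for $z\in T_p'$, together with the rules that return the columns of $\mathbf Y_0$. Take $V_0=0$. In case (a), use Theorem 4.1. In case (b), use Theorem 4.2 and the Borel–Cantelli lemma, with $\varepsilon=1/2$ and with $\mathbf U$ the $q$ leading right singular vectors of $\mathbf Y_0$. In both cases $\mathscr E_{\mathcal F}(\hat V)\to0$ and $|\hat V|$ is bounded. Here and below, all statements hold almost surely.

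Write $\mathbf Y_0=\mathbf B\mathbf X_0^\top+\mathbf Z_0$, where $\mathbf X_0$ is the first $n-q$ rows of $\mathbf X$ in case (a) and is $\mathbf X$ in case (b). Write $\Theta=\mathbf B\mathbf A/\sqrt p$ with $\mathbf A=\mathbf X^\top\mathbf U$. We claim that $\mathbf A^{-1}$ is eventually bounded and that
$$
|\mathbf Z_0|=O(\sqrt p),\qquad|\mathbf Z_0^\top\mathbf B|=o(p),\qquad\max_{z\in T_p'}|\mathbf Z_0^\top z|=o(\sqrt p). \tag{19}
$$

In case (a), $\mathbf A$ is fixed and invertible. The bounds (19) follow from the strong law and Lemma A.1 with constant $W^i$.

In case (b), $\mathbf Z_0=\mathbf Z+\hat\delta\mathbf W_0$, where $\hat\delta\to\delta$ and $\mathbf W_0$ is standard Gaussian and independent of $\mathbf Z$. Normal and chi-square tail bounds, with the Borel–Cantelli lemma, give (19) and $\mathbf Z_0^\top\mathbf Z_0/p\to2\delta^2\mathbf I$. Thus
$$
\mathbf Y_0^\top\mathbf Y_0/p=\mathbf X(\mathbf B^\top\mathbf B/p)\mathbf X^\top+2\delta^2\mathbf I+o(1).
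$$
The gap after the $q$th eigenvalue is bounded below, so $\mathbf U\mathbf U^\top$ tends to the projection on the column space of $\mathbf X$. Hence $\mathbf A\mathbf A^\top\to\mathbf X^\top\mathbf X$, which proves the claim.

Since $\hat V^\top(z-z_{\hat V})=0$, we have $|\Theta^\top(z-z_{\hat V})|\le\mathscr E_{\mathcal F}(\hat V)$ for $z\in T_p'$. The bound on $\mathbf A^{-1}$ gives (13).

Next let $Q=\mathbf I$, or $Q=\mathbf I-zz^\top$ with $z\in T_p'$. The rules that return $z$ and the columns of $\mathbf Y_0$ give $\mathbf Y_0^\top Q(\Theta-\hat V)/\sqrt p\to0$, uniformly in $Q$. By (19), again uniformly,
$$
\mathbf Y_0^\top Q\hat V/\sqrt p=\mathbf X_0(\mathbf B^\top Q\mathbf B/p)\mathbf A+o(1). \tag{20}
$$
Taking $Q=\mathbf I$ shows that $\hat V$ eventually has rank $q$.

For $Q=\mathbf I-zz^\top$ and any nonzero matrix $H$ with $p$ rows,
$$
|z-z_H|=\min\{|Qx|: x\text{ is a unit vector in the column space of }H\}. \tag{21}
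$$
Under the last hypothesis of the corollary, (21) with $H=\mathbf B$ shows that the eigenvalues of $\mathbf B^\top Q\mathbf B/p$ are bounded below, uniformly in $z$. Since $|\mathbf Y_0|=O(\sqrt p)$, (20) gives a $c>0$ such that $|Q\hat Vv|\ge c|v|$ for all $v\in\mathbb R^q$, all $z\in T_p'$ and all large $p$. As $|\hat V|$ is bounded, (21) with $H=\hat V$ completes the proof. ∎

## B. Auxiliary facts

Let $g$ be a standard normal vector and let $s>0$.

**(F1)** If $F$ is 1-Lipschitz, then $\mathrm P(F(g)\ge\mathrm EF(g)+s)\le e^{-s^2/2}$ (Gaussian concentration; Boucheron, Lugosi & Massart 2013).

**(F2)** If $T$ contains $J$ points at mutual distances at least $\epsilon$, then $\omega(T)\ge c_0\epsilon\sqrt{\log J}$ for an absolute constant $c_0>0$ (Sudakov's inequality; Boucheron et al. 2013).

**(F3)** If $K$ is convex and symmetric about the origin, then $\mathrm P(g+v\in K)\le\mathrm P(g\in K)$ for every $v$ (Anderson 1955).

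**(F4)** For $r\ge n$, the smallest singular value of an $r\times n$ standard Gaussian matrix is at least $\sqrt r-\sqrt n-s$ with probability at least $1-e^{-s^2/2}$ (Davidson & Szarek 2001, Theorem II.13).
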